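# Sharp Privacy-Utility Trade-offs for Locally Differentially Private Sampling of Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Asoodeh and Lee determined the minimax $f$-divergence for releasing one sample from a private distribution under local differential privacy (LDP). We study the joint release of $m$ samples under $(\epsilon,\delta)$-LDP. For a fixed alphabet of size $k$, the privacy budget needed for a given total variation error was known up to an additive constant when $\delta=0$. We find the exact limiting minimax risk for every $f$-divergence and every $\delta$. This identifies the constant in terms of a $\chi^2_{k+1}$ quantile. When $k$ and $m$ grow at arbitrary rates, we show that the budget is asymptotic to $(k-1)C(m/k)$, where $C$ is the capacity of the discrete-time Poisson channel. For continuous data spaces we find the exact minimax risk and an optimal mechanism for every $m,\epsilon,\delta$ and $f$. Under pure LDP, we also determine exactly when one mechanism for a continuous space is optimal for all $f$-divergences.

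## I. Introduction

Under local differential privacy (LDP), a client randomizes its data before anyone else sees it. In *private sampling*, introduced by Husain et al. [1], the client's data is a probability distribution $P$. The client must release something that resembles a draw from $P$ while revealing little about $P$.

Park, Asoodeh and Lee [2] determined the minimax privacy-utility trade-off (PUT) for a single sample, both on a finite alphabet and for densities bounded between two multiples of a reference density. In each case one mechanism is optimal for all $f$-divergences. They left the release of several samples as future work.

Asoodeh [3] recently studied the joint release of $m$ samples under pure LDP. On a fixed finite alphabet, he found the largest feasible $m$ up to a constant factor. On continuous spaces, he found the exact risk for total variation (TV), and for all $f$-divergences when the lower density bound is zero. These results leave open the sharp trade-off on finite alphabets, its dependence on the alphabet size, general divergences on continuous spaces, and approximate LDP.

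Our contributions are as follows.

- **Fixed alphabets.** We find the exact limit of the minimax risk for every $f$-divergence under $(\epsilon,\delta)$-LDP (Theorem III.1). In particular, the least budget giving TV error $\tau$ is
$$\frac{k-1}{2}\log\frac{m}{2\pi}+\log\frac{\pi^{k/2}}{\Gamma(k/2)}+\log\frac1\tau-\frac12\chi^2_{k+1}(\tau+\delta)+o(1).$$
- **Growing alphabets.** We find the budget, including its leading constant, along every sequence with $k+m\to\infty$ (Theorem III.3).
- **Continuous spaces.** We find the exact minimax risk for all $m,\epsilon,\delta,f$ (Theorem III.4). The case $m=1$, $\delta=0$ is the continuous-space minimax theorem of [2]. The proof also covers Rényi and functional LDP.
- **Universal optimality.** We show that this feature of single-sample release generally fails for several samples (Proposition IV.1).

## II. Problem Formulation

### A. Notations and preliminaries

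We write $\mathcal P(\mathcal X)$ for the probability distributions on $\mathcal X$, $P^m$ for the $m$-fold product of $P$, and $|\nu|$ for the total mass of a measure $\nu$. Let $x_+=\max(x,0)$ and $\mathrm{clip}(x;l,u)=\max\{l,\min\{u,x\}\}$. Logarithms are natural. The symbol $\chi^2_j$ denotes a chi-squared variable with $j$ degrees of freedom, and $\chi^2_j(u)$ denotes its $u$-quantile.

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\int qf(p/q)$, with the usual limiting conventions where $p$ or $q$ vanishes. Every $D_f$ is jointly convex, obeys the data processing inequality, and is lower semicontinuous on finite alphabets [8]. When $f(0)<\infty$, put
$$g(r)=rf(1/r)+f(0)(1-r).$$
This function is convex, $g(1)=0$, and $g(r)/r\to0$ as $r\to\infty$. Hence $g$ is nonincreasing. On a finite set,
$$D_f(P\|Q)=\sum_{x:P(x)>0}P(x)\,g\big(Q(x)/P(x)\big).\tag{1}$$
For TV, $g(r)=(1-r)_+$. For KL divergence, $g(r)=-\log r$.

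### B. System model

A client holds $P$ from a known class $\tilde{\mathcal P}\subset\mathcal P(\mathcal X)$. A mechanism is a conditional distribution $\mathbf Q:\tilde{\mathcal P}\to\mathcal P(\mathcal X^m)$. The $m$ released samples may be dependent.

**Definition II.1.** A mechanism satisfies $(\epsilon,\delta)$-LDP if $\mathbf Q(A|P)\le e^\epsilon\mathbf Q(A|P')+\delta$ for all $P,P'\in\tilde{\mathcal P}$ and all measurable $A\subset\mathcal X^m$.

The worst-case loss and the minimax risk are
$$R_f(\mathbf Q)=\sup_{P\in\tilde{\mathcal P}}D_f(P^m\|\mathbf Q(P)),\qquad \mathcal R_m(\tilde{\mathcal P},\epsilon,\delta,f)=\inf_{\mathbf Q\ (\epsilon,\delta)\text{-LDP}}R_f(\mathbf Q).$$
For $\tilde{\mathcal P}=\mathcal P([k])$, let $\epsilon^*_{k,m}(\tau,\delta)$ be the infimum of the $\epsilon\ge0$ for which the minimax TV risk is at most $\tau$. We assume $\tau>0$, $\delta\ge0$ and $\tau+\delta<1$. If $\tau+\delta\ge1$, the mechanism $\delta P^m+(1-\delta)\nu$ with a fixed $\nu$ already works with $\epsilon=0$.

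### C. Related work

The closest work is [3], which has the same model with $\delta=0$. On $[k]^m$, let
$$\hat p(x)=\max_PP^m(x),\qquad S=S_{k,m}=\sum_x\hat p(x).$$
Here $S$ is the Shtarkov sum and $\hat p/S$ is the normalized maximum likelihood (NML) distribution. For fixed $k$ it is known [9] that
$$S_{k,m}=(1+o(1))\Big(\frac m{2\pi}\Big)^{(k-1)/2}\frac{\pi^{k/2}}{\Gamma(k/2)}.\tag{2}$$
Asoodeh's mechanism mixes $P^m$ with the NML distribution. With the largest weight on $P^m$ that $\epsilon$-LDP allows, this mixture is
$$\mathbf Q^{\rm NML}(P)=\frac{(e^\epsilon-1)P^m+\hat p}{e^\epsilon-1+S}.\tag{3}$$
He proves that for fixed $k$ and $\tau$ the largest feasible $m$ is $\exp(2\epsilon/(k-1)+O(1))$ [3, Theorem 4.3]. For the continuous class of Section III-B, he obtains the exact risk for TV, and for every $f$ when $c_1=0$ [3, Theorems 5.1 and 5.4].

For one sample, Ghoukasian et al. [4] treat functional LDP when the constant $\alpha$ of Section III-B is the reciprocal of an integer. Lee et al. [5] treat $(\epsilon,\delta)$-LDP for $\alpha\le1/2$, as well as independent repetitions with a per-sample loss. Public priors and Wasserstein loss are studied in [6] and [7].

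We use several earlier ideas. Clipping comes from [1], [2], [3], two-valued extreme inputs from [2], and the connection with NML from [3]. Adding mass near the boundary of the simplex is a device of Xie and Barron [9]. Profiles and Poissonization are established tools for large alphabets [10], [11], and multinomial channels are compared with Poisson channels in [12].

## III. Main Results

### A. Optimal private sampling over finite space

Let $\tilde{\mathcal P}=\mathcal P([k])$ with $k\ge2$, and let $\delta<1$. If $f(0)=\infty$, finite loss would force point masses to be reproduced exactly, which violates privacy. We therefore assume $f(0)<\infty$.

Let $Y$ have the law of $\frac12\chi^2_{k-1}$, and fix $\lambda>0$. Call a pair $(b,\rho)$ *feasible* if $b\ge0$, the function $\rho:[0,\infty)\to[0,\infty)$ is measurable, and
$$b+\mathbb E\rho(Y)\le1,\qquad \mathbb E\big(\rho(Y)-\lambda be^{Y}\big)_+\le\delta.\tag{4}$$
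Feasible pairs form a convex set. Define
$$\Psi_f(\lambda,\delta)=\inf_{(b,\rho)\text{ feasible}}\mathbb E\,g(\rho(Y)).$$

**Theorem III.1.** *Fix $k\ge2$, $\delta\in[0,1)$ and $f$ with $f(0)<\infty$. If $e^{\epsilon_m}/S_{k,m}\to\lambda\in(0,\infty)$, then*
$$\lim_{m\to\infty}\mathcal R_m(\mathcal P([k]),\epsilon_m,\delta,f)=\Psi_f(\lambda,\delta).$$

To evaluate the limit, let $H(s)=\mathbb E\min(1,se^Y)$. For $0<s\le1$ and $y=\log(1/s)$, integration by parts gives
$$H(s)=\Pr(Y>y)+\frac{e^{-y}y^{(k-1)/2}}{\Gamma((k+1)/2)}=\Pr\big(\chi^2_{k+1}>2y\big).\tag{5}$$

**Corollary III.2.** *(a) For fixed $k,\tau,\delta$ and $m\to\infty$,*
$$\epsilon^*_{k,m}(\tau,\delta)=\log S_{k,m}+\log\frac1\tau-\frac12\chi^2_{k+1}(\tau+\delta)+o(1).$$
*Consequently, as $\epsilon\to\infty$, the largest number of samples that can be released with TV error $\tau$ is*
$$(1+o(1))\,2\pi\left(\frac{\tau\,\Gamma(k/2)}{\pi^{k/2}}\,e^{\epsilon+\chi^2_{k+1}(\tau+\delta)/2}\right)^{2/(k-1)}.$$

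*(b) Under pure LDP,*
$$\Psi_f(\lambda,0)=\inf_{0<s\le1}\mathbb E\,g\left(\frac{\min(1,se^Y)}{H(s)+s/\lambda}\right).$$
*For both TV and KL divergence, the infimum is attained at the root of $H(s)+s/\lambda=1$. The two values are $s/\lambda$ and $\mathbb E(\log(1/s)-Y)_+$, respectively.*

**Growing alphabets.** Let $C(a)=\sup I(\Lambda;N)$, where $N$ given $\Lambda$ is Poisson with mean $\Lambda$, and the supremum is over $\Lambda\ge0$ with $\mathbb E\Lambda\le a$. This is the capacity of the discrete-time Poisson channel without dark current.

**Theorem III.3.** *Fix $\tau>0$ and $\delta\ge0$ with $\tau+\delta<1$. Along every sequence with $k\ge2$, $m\ge1$ and $k+m\to\infty$,*
$$\epsilon^*_{k,m}(\tau,\delta)=(1+o(1))\,(k-1)\,C(m/k).$$

The leading term depends on neither $\tau$ nor $\delta$. Thus the minimax TV risk has a sharp threshold, across which it falls from $1-\delta$ to $0$.

### B. Optimal private sampling over continuous space

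Let $\mu$ be an atomless probability measure, for example $h(x)\,dx$ on $\mathbb R^n$. As in [2], for $0\le c_1<1<c_2$ set
$$\tilde{\mathcal P}_{c_1,c_2,\mu}=\{P\in\mathcal P(\mathcal X):c_1\mu\le P\le c_2\mu\},\qquad \alpha=\frac{1-c_1}{c_2-c_1}.$$
For $0\le j\le m$, put $w_j=\binom mj\alpha^j(1-\alpha)^{m-j}$ and $\ell_j=c_2^jc_1^{m-j}$.

For $s\in[(2\alpha-1)_+,\alpha]$, take $m$ independent pairs $(B_i,B_i')$ with Bernoulli($\alpha$) marginals and $\Pr(B_i=B_i'=1)=s$. Let $\pi_s$ be the law of $(J,J')=(\sum B_i,\sum B_i')$. It is symmetric and has marginals $w$. Let $\mathcal K$ be the compact convex set of $q\in[0,\infty)^{m+1}$ satisfying
$$\sum_jw_jq_j=1,\qquad \sum_{j,j'}\pi_s(j,j')\,(q_j-e^\epsilon q_{j'})_+\le\delta\quad\text{for all such }s.\tag{6}$$

**Theorem III.4.** *For every $m\ge1$, $\epsilon\ge0$, $\delta\ge0$ and $f$,*
$$\mathcal R_m(\tilde{\mathcal P}_{c_1,c_2,\mu},\epsilon,\delta,f)=\min_{q\in\mathcal K}\sum_{j=0}^mw_jq_jf(\ell_j/q_j).\tag{7}$$
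*For any minimizer $q$, the following mechanism $\mathbf Q_q$ is optimal. Draw $j$ with probability $w_jq_j$ and choose $j$ of the $m$ coordinates uniformly at random. Fill these independently from $P^+$ and the others independently from $P^-$, where*
$$P^+=\frac{P-c_1\mu}{1-c_1},\qquad P^-=\frac{c_2\mu-P}{c_2-1}.$$

**Corollary III.5.** *(a) Let $\delta=0$ and $c_1>0$. The minimum in (7) is attained within the one-parameter family*
$$q^{(t)}_j=\frac{\mathrm{clip}(\ell_j;t,te^\epsilon)}{Z(t)},\qquad Z(t)=\sum_jw_j\,\mathrm{clip}(\ell_j;t,te^\epsilon),\qquad t>0.$$
*Any $t$ with $Z(t)=1$ is optimal for both TV and KL divergence.*

*(b) For $m=1$, the risk is $D_f\big(\mathrm{Ber}(c_2\alpha)\,\|\,\mathrm{Ber}(\min\{\beta,c_2\alpha\})\big)$, where*
$$\beta=\frac{\alpha e^\epsilon+\delta\max(\alpha,1-\alpha)}{\alpha e^\epsilon+1-\alpha}.$$

Part (b) agrees with [2] when $\delta=0$ and with [5] when $\alpha\le1/2$. The exact TV risk in part (a) was first determined in [3].

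### C. Proof sketch of the theorems

Full proofs are in the appendices.

**Achievability part.** On a finite alphabet, every output distribution contains a common background of mass $b$, spread almost like NML. Privacy lets a client raise this background by a factor $e^\epsilon$ and place a further mass $\delta$ freely. The client uses this room for a reweighted copy of $P^m$, with weight $\rho$. Relative to $P^m$, the raised background is about $\lambda b\,\hat p/P^m$, and $\log(\hat p/P^m)$ is asymptotically distributed as $Y$. This gives (4). On a continuous space, auxiliary randomness turns every input into a two-valued one, and only the count $J$ matters.

**Converse part.** We average an arbitrary mechanism over a prior and extract a feasible point of (4) or (6). On finite alphabets we use the Jeffreys prior. On continuous spaces we use two-valued densities on random unions of small cells. Theorem III.3 follows by comparing a universal code with a channel code.

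## IV. Discussions on the Proposed Mechanisms

### A. Universal optimality

Call a mechanism *universally optimal* if it is minimax optimal for every $f$ at once.

**Proposition IV.1.** *Let $\delta=0$ and $\epsilon>0$.*

*(a) For $\tilde{\mathcal P}_{c_1,c_2,\mu}$, a universally optimal mechanism exists if and only if $m=1$, or $c_1=0$, or $c_2^m\le e^\epsilon c_1^m$.*

*(b) In the setting of Theorem III.1, no universally optimal mechanism exists once $m$ is large enough.*

### B. Implementation

The clipping mechanisms of [2], [3] need a normalizing constant that depends on $P$. The mechanism $\mathbf Q_q$ needs none. The vector $q$ is computed once from public parameters, and the client only draws from $P^+$ and $P^-$. Given the density $dP/d\mu$, both draws can be made by rejection sampling from $\mu$.

## V. Numerical Results

The numbers below are evaluations of the formulas above.

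### A. Comparison for finite data space

The mixture (3) has worst-case TV error $(S-1)/(e^\epsilon-1+S)$, attained at point masses. By Corollary III.2, an optimal mechanism asymptotically saves $\frac12\chi^2_{k+1}(\tau)+\log(1-\tau)$ in budget. For $\tau=0.1$ and $\delta=0$:

| $k$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Saving in $\epsilon$ at equal $m$ | 0.19 | 0.43 | 1.00 | 2.68 | 6.51 |
| Factor gained in $m$ at equal $\epsilon$ | 1.45 | 1.53 | 1.65 | 1.82 | 1.99 |

As $k$ grows, the saving is asymptotic to $k/2$ and the factor tends to $e$.

### B. Comparison for continuous data space

Take $m=2$, $c_1=1/2$, $c_2=3/2$, $e^\epsilon=3$ and $\delta=0$. Two independent uses of the mechanism of [2], each with budget $\epsilon/2$, have worst-case KL and $\chi^2$ losses $0.061$ and $0.119$. The minimax values are $0.045$ and $0.074$. They are attained at different parameters, $t=5/8$ and $t=\sqrt7/4$.

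## VI. Conclusion

We determined the PUT for the joint release of $m$ private samples exactly on continuous spaces, in the limit on fixed alphabets, and to first order on growing alphabets. The finite-alphabet results are asymptotic, and we do not obtain a closed form at a fixed $m\ge2$. The second-order term in Theorem III.3 when $m$ and $k$ are comparable is also left open.

## Appendix A. Two Elementary Lemmas

**Lemma A.1.** *Let $\nu$ and $L_P$, for $P\in\tilde{\mathcal P}$, be measures on a finite set. Suppose that for every $P$,*
$$|\nu|+|L_P|\le1\le e^\epsilon|\nu|,\qquad \big|(L_P-(e^\epsilon-1)\nu)_+\big|\le\delta.$$
*Then some $(\epsilon,\delta)$-LDP mechanism satisfies $\mathbf Q(P)\ge L_P$ for all $P$.*

*Proof.* Set $\mathbf Q(P)=\nu+L_P+\theta_P((e^\epsilon-1)\nu-L_P)_+$. Its mass is at most $1$ at $\theta_P=0$ and at least $e^\epsilon|\nu|\ge1$ at $\theta_P=1$. Choose $\theta_P\in[0,1]$ to make the mass $1$. Then $|(\mathbf Q(P)-e^\epsilon\nu)_+|\le\delta$, and $\mathbf Q(P')\ge\nu$ for every $P'$. These two facts give privacy. ∎

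The next lemma is the projection property of clipping from [2], in the form we need.

**Lemma A.2.** *Let $G$ be convex on $[0,\infty)$ and finite on $(0,\infty)$, and let $a>0$. Let $0\le l\le\rho\le u$ be random variables and put $\rho^*=\mathrm{clip}(a;l,u)$. If $\mathbb E\rho^*=\mathbb E\rho<\infty$, then $\mathbb EG(\rho^*)\le\mathbb EG(\rho)$.*

*Proof.* Let $\xi$ be a subgradient of $G$ at $a$. The convex function $G(r)-\xi r$ is minimized at $a$, so on $[l,u]$ it is minimized at $\rho^*$. Take expectations. ∎

## Appendix B. Proof of Theorem III.1

Write $d=k-1$ and $\epsilon=\epsilon_m$, and let $F$ be the cdf of $Y$. For $x\in[k]^m$ with empirical distribution $t_x$, put
$$Y_P(x)=\log\frac{\hat p(x)}{P^m(x)}=mD_{\rm KL}(t_x\|P).$$
Define the measure $\sigma(I)=\mathbb E[e^Y;Y\in I]$, so that $\sigma([0,y])=y^{d/2}/\Gamma(d/2+1)$. Let $\rho_0=\lambda/(1+\lambda)$. The pair $(1/(1+\lambda),\rho_0)$, with $\rho_0$ viewed as a constant function, is feasible.

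### A. Asymptotic estimates

**Lemma B.1.** *Let $P_m\in\mathcal P([k])$ and $X\sim P_m^m$.*

*(a) If $m\min_iP_m(i)\to\infty$, then $Y_{P_m}(X)$ converges in law to $Y$.*

*(b) There are $\nu_m\in\mathcal P([k]^m)$ such that $W_P=\log(S\nu_m/P^m)$ satisfies $\limsup_m\Pr(W_{P_m}(X)\le y)\le F(y)$ for every $y$ and every sequence $(P_m)$.*

*(c) Fix $0<a<1/k$. Let $\Pi$ be the Dirichlet$(\frac12,\dots,\frac12)$ law conditioned on $\min_iP(i)\ge a$, and let $\kappa$ be the probability of that event. For every bounded interval $I\subset[0,\infty)$,*
$$\max_x\Pi\{P:Y_P(x)\in I\}\le\frac{\sigma(I)+o(1)}{\kappa S}.$$

*Proof.* (a) By passing to subsequences, assume $P_m\to p$. Let $N_i$ be the symbol counts. By the Lindeberg theorem, the vector with entries $V_i=(N_i-mP_m(i))/\sqrt{mP_m(i)}$ converges to a centered Gaussian with covariance $\mathrm{Id}-\sqrt p\sqrt p^{\,T}$. This matrix is a projection of rank $d$. Since $N_i/(mP_m(i))\to1$ in probability, Taylor expansion gives $Y_{P_m}(X)=\frac12\|V\|^2+o(1)$ in probability.

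(b) Let $B$ be the set of sequences in which some symbol of $[k]$ occurs at most $m^{1/4}$ times. The $\hat p$-mass of the sequences in which a given symbol occurs exactly $j$ times is
$$\binom mj(j/m)^j(1-j/m)^{m-j}S_{k-1,m-j}\le S_{k-1,m-j}.$$
By (2), $\beta_m:=\hat p(B)/S=O(m^{-1/4})$. Define
$$\nu_m=(1-\sqrt{\beta_m})\frac{\hat p}S+\sqrt{\beta_m}\,\frac{\hat p\,\mathbf 1_B}{\hat p(B)}.$$
Then $W_P\ge Y_P+\log(1-\sqrt{\beta_m})$ everywhere, and $W_P\ge-\frac12\log\beta_m$ on $B$.

It suffices to consider subsequences along which $m\min_iP_m(i)$ either tends to infinity or stays bounded. In the first case, apply (a). In the second case, $\Pr(X\in B)\to1$ by Markov's inequality, so $W_{P_m}(X)\to\infty$ in probability.

(c) Write $t=t_x$. If $\min_iP(i)\ge a$ and $Y_P(x)\in I$, Pinsker's inequality gives $\|P-t\|_1=O(m^{-1/2})$. Hence, uniformly over such $P$ and $x$,
$$Y_P(x)=\frac m2\sum_{i=1}^k\frac{(P(i)-t(i))^2}{t(i)}+O(m^{-1/2}),$$
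and the Dirichlet density at $P$ is $(1+o(1))\,\Gamma(k/2)\pi^{-k/2}\prod_it(i)^{-1/2}$.

As a quadratic form in the first $d$ coordinates, the sum above has determinant $\prod_it(i)^{-1}$. So the region where the main term is at most $y$ has volume $(2\pi/m)^{d/2}\sigma([0,y])\prod_it(i)^{1/2}$. Apply this to $I$ enlarged by $O(m^{-1/2})$, multiply by the density, divide by $\kappa$, and use (2). ∎

### B. Proof of achievability part

Fix a feasible pair $(b,\rho)$ with finite objective. Increasing $b$ to $1-\mathbb E\rho(Y)$ preserves feasibility. After this change $b>0$, since $b=0$ would give $1=\mathbb E\rho(Y)\le\delta$.

Given $P$, list the $x$ with $P^m(x)>0$ in increasing order of $W_P(x)$, breaking ties lexicographically. Assign them consecutive intervals $U_x\subset(0,1)$ of lengths $P^m(x)$. Define
$$L_P(x)=\int_{U_x}\rho(F^{-1}(u))\,du,\qquad z_P(u)=W_P(x)\ \text{ for }u\in U_x,$$
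with $L_P(x)=0$ when $P^m(x)=0$. Then $|L_P|=1-b$.

Put $\nu=b\nu_m$, $\lambda_m=(e^\epsilon-1)/S$ and $E_P=(L_P-(e^\epsilon-1)\nu)_+$. By convexity of the positive part,
$$|E_P|\le\int_0^1\Big(\rho(F^{-1}(u))-\lambda_mbe^{z_P(u)}\Big)_+du.$$
The function $z_P$ is a quantile function of $W_P(X)$. Lemma B.1(b) therefore gives $\liminf z_{P_m}(u)\ge F^{-1}(u)$ along every sequence $(P_m)$. The integrand is dominated by the integrable function $\rho\circ F^{-1}$. The reverse Fatou lemma and (4) yield $\limsup_m\sup_P|E_P|\le\delta$.

Set $\tilde L_P=L_P-(1-\delta/|E_P|)E_P$ if $|E_P|>\delta$, and $\tilde L_P=L_P$ otherwise. This removes mass $o(1)$, uniformly in $P$. For large $m$ we have $e^\epsilon b\ge1$, so Lemma A.1 gives an $(\epsilon,\delta)$-LDP mechanism with $\mathbf Q^1(P)\ge\tilde L_P$.

Fix $\eta\in(0,1)$. The mixture $\mathbf Q=(1-\eta)\mathbf Q^1+\eta\mathbf Q^{\rm NML}$ is also $(\epsilon,\delta)$-LDP. For large $m$, (3) gives $\mathbf Q^{\rm NML}(P)\ge(\rho_0/2)P^m$. The function $G(r)=g((1-\eta)r+\eta\rho_0/2)$ is convex, nonincreasing and Lipschitz on $[0,\infty)$. By (1), the Lipschitz property and Jensen's inequality,
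$$D_f(P^m\|\mathbf Q(P))\le\mathbb E_{P^m}G(\tilde L_P/P^m)\le\mathbb E_{P^m}G(L_P/P^m)+o(1)\le\mathbb EG(\rho(Y))+o(1),$$
uniformly in $P$. Finally,
$$\mathbb EG(\rho(Y))\le(1-\eta)\mathbb Eg(\rho(Y))+\eta g(\rho_0/2).$$
Let $\eta\to0$ and optimize over $(b,\rho)$. This gives $\limsup\mathcal R_m\le\Psi_f(\lambda,\delta)$. ∎

### C. Proof of converse part

Take any sequence of $(\epsilon_m,\delta)$-LDP mechanisms. Pass to a subsequence along which $R_f(\mathbf Q)$ tends to its lower limit $R_\infty$, which we may assume finite. Write $Q_P=\mathbf Q(P)$.

Fix $\eta\in(0,1)$. Choose $a$ in Lemma B.1(c) and $\Delta>0$ so that $\kappa e^{-\Delta}\ge1-\eta$. Fix $n\in\mathbb N$, and put $I_i=[(i-1)\Delta,i\Delta)$ for $i\le n$. Define
$$T_P=\{x:Y_P(x)<n\Delta\},\qquad \nu(x)=\int Q_P(x)\mathbf 1\{x\notin T_P\}\,d\Pi(P).$$

*Privacy.* If $T_P$ meets $T_{P'}$, then $\|P-P'\|_1=O(m^{-1/2})$ by Pinsker's inequality. Thus for each $P$, the $P'$ with $T_{P'}\cap T_P=\emptyset$ have $\Pi$-probability at least $1-\zeta_m$, where $\zeta_m\to0$ does not depend on $P$. For $x\in T_P$, the conditional average of $Q_{P'}(x)$ over these $P'$ is at most $\nu(x)/(1-\zeta_m)$. Averaging the privacy inequality over them gives
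$$\sum_{x\in T_P}\Big(Q_P(x)-\frac{e^\epsilon\nu(x)}{1-\zeta_m}\Big)_+\le\delta.\tag{8}$$

Let $b_m=|\nu|$ and $v_{i,m}=\int Q_P(Y_P\in I_i)\,d\Pi(P)$, so that $b_m+\sum_iv_{i,m}=1$. Along a further subsequence, these converge to $b$ and $v_i$. By Lemma B.1(c),
$$\int\nu(Y_P\in I_i)\,d\Pi(P)\le b_m\frac{\sigma(I_i)+o(1)}{\kappa S}.$$
Group the terms of (8) by interval, integrate over $P$, and let $m\to\infty$. We obtain
$$\sum_{i\le n}\big(v_i-\lambda b\,\sigma(I_i)/\kappa\big)_+\le\delta.\tag{9}$$

*Utility.* Let $\gamma_i=\Pr(Y\in I_i)$, $p=\Pr(Y\ge n\Delta)$ and $\rho_i=v_i/\gamma_i$. Apply data processing to the map recording which of $I_1,\dots,I_n,[n\Delta,\infty)$ contains $Y_P(x)$, and then average over $\Pi$. Joint convexity, Lemma B.1(a) and lower semicontinuity give
$$R_\infty\ge\sum_{i\le n}\gamma_ig(\rho_i)+p\,g(b/p)\ge\sum_{i\le n}\gamma_ig(\rho_i)+p\,g(1/p).\tag{10}$$

*A feasible pair.* Set $\rho'=(1-\eta)\rho_i$ on $I_i$, and $\rho'=0$ on $[n\Delta,\infty)$. For $y\in I_i$ we have
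$$\frac{\sigma(I_i)}\kappa\le\frac{\gamma_ie^{y+\Delta}}\kappa\le\frac{\gamma_ie^y}{1-\eta}.$$
So (9) shows that $(b,\rho')$ is feasible. Its convex combination with $(1/(1+\lambda),\rho_0)$, with weights $1-\eta$ and $\eta$, is feasible as well.

Let $c=(1-\eta)^2$. On $I_i$, the function in this combination equals $c\rho_i+\eta\rho_0\ge c\rho_i+(1-c)\rho_0/2$. Elsewhere it equals $\eta\rho_0$. Since $g$ is convex and nonincreasing and $g(\rho_0/2)\ge0$, inequality (10) gives
$$\Psi_f(\lambda,\delta)\le c\big(R_\infty-p\,g(1/p)\big)+(1-c)g(\rho_0/2)+p\,g(\eta\rho_0).$$
As $n\to\infty$, both $p$ and $p\,g(1/p)$ tend to $0$. Letting $\eta\to0$ afterwards gives $\Psi_f(\lambda,\delta)\le R_\infty$. ∎

### D. Deduction of Corollary III.2

(a) For TV we may replace $\rho$ by $\min(\rho,1)$. The loss is then $\tau'=1-\mathbb E\rho(Y)\ge b$. From
$$\rho(Y)\le\min(1,\lambda\tau'e^Y)+(\rho(Y)-\lambda be^Y)_+$$
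we get $\tau'+\delta+H(\lambda\tau')\ge1$. Hence $\tau'\ge\tau$, where $\tau\in(0,1-\delta)$ is the unique root of $\tau+\delta+H(\lambda\tau)=1$.

Conversely, put $\bar\rho(y)=\min(1,\lambda\tau e^y)$. The pair $b=\tau$, $\rho=\bar\rho+\frac{\delta}{\tau+\delta}(1-\bar\rho)$ is feasible and has loss $\tau$. So $\Psi_{\rm TV}(\lambda,\delta)=\tau$, and (5) gives
$$\lambda=\tau^{-1}\exp\big(-\tfrac12\chi^2_{k+1}(\tau+\delta)\big).$$
This is a strictly decreasing bijection from $(0,1-\delta)$ onto $(0,\infty)$. The risk is nonincreasing in $\epsilon$, so applying Theorem III.1 on either side of this $\lambda$ proves the formula for $\epsilon^*_{k,m}$. Solving for $m$ with (2) gives the second formula.

(b) Let $\delta=0$. We may assume $b=1-\mathbb E\rho(Y)\in(0,1)$, since $\rho=0$ is the worst choice. Because $\mathbb Ee^Y=\infty$, some $a>0$ satisfies $\mathbb E\min(a,\lambda be^Y)=1-b$. By Lemma A.2, the function $\min(a,\lambda be^y)$ is at least as good as $\rho$. With $s=\lambda b/a$, the resulting pair is
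$$\rho_s(y)=\frac{\min(1,se^y)}{H(s)+s/\lambda},\qquad b_s=\frac{s}{\lambda H(s)+s}.\tag{11}$$
Every pair (11) is feasible, and $\rho_s\le\rho_1$ for $s>1$. This proves the formula.

Now let $H(s)+s/\lambda=1$. The TV claim follows from (a). For KL divergence, take any feasible $(b,\rho)$. Where $\rho_s<1$, we have $\rho/\rho_s\le\lambda b/s$. Therefore
$$\mathbb E\log\frac{\rho_s}\rho\ge1-\mathbb E\frac\rho{\rho_s}=1-\mathbb E\rho-\mathbb E\Big[\frac\rho{\rho_s}(1-\rho_s)\Big]\ge b-\frac{\lambda b}s\cdot\frac s\lambda=0.$$
So $\rho_s$ is optimal. ∎

## Appendix C. Proof of Theorem III.3

We use three known facts about the Poisson channel.

1. $C$ is positive, finite and concave on $(0,\infty)$, and hence continuous there.
2. $C(a)\sim\frac12\log a$ as $a\to\infty$ [13], and $C(a)\sim a\log(1/a)$ as $a\to0$ [14].
3. For $r<C(a)$, there are codes of length $n$ with at least $e^{rn}$ codewords, each with coordinate sum at most $an$, whose maximal error probability tends to $0$ [15].

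Write $\mathrm{Poi}_\lambda$ for the Poisson pmf. Stirling's bounds give $1/(e\sqrt j)\le\mathrm{Poi}_j(j)\le1/\sqrt{2\pi j}$ for $j\ge1$.

**Lemma C.1.** *(a) Suppose $t\ge0$ and $\nu_0\in\mathcal P([k]^m)$ satisfy $P^m\{P^m>e^t\nu_0\}\le\tau/2$ for all $P$. Then $\epsilon^*_{k,m}\le\log(1+2e^t/\tau)$.*

*(b) Suppose a prior $\Pi$ and tests $\psi_P:[k]^m\to[0,1]$ satisfy $\mathbb E_{P^m}\psi_P\ge1-\eta$ for $\Pi$-almost every $P$, and $\int\psi_P(x)\,d\Pi(P)\le e^{-t}$ for all $x$. If $\eta<1-\tau-\delta$, then $\epsilon^*_{k,m}\ge t+\log(1-\eta-\tau-\delta)$.*

*Proof.* (a) Apply Lemma A.1 with $e^\epsilon=1+2e^t/\tau$, $\nu=\tau\nu_0/2$ and $L_P=(1-\tau/2)P^m\mathbf 1\{P^m\le e^t\nu_0\}$. Both $P^m$ and $\mathbf Q(P)$ dominate $L_P$, and $|L_P|\ge1-\tau$.

(b) Fix any $P_0$. A private mechanism with TV error at most $\tau$ satisfies $1-\eta\le\tau+\delta+e^\epsilon\mathbb E_{\mathbf Q(P_0)}\psi_P$. Integrate over $\Pi$. ∎

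By passing to subsequences, assume $m/k\to a\in[0,\infty]$. In every case $t^*=(k-1)C(m/k)\to\infty$. It suffices to satisfy part (a) of the lemma with $t\le(1+o(1))t^*$, and part (b) with $t\ge(1-o(1))t^*$ and $\eta\to0$.

### A. Proof of achievability part

Part (a) always holds with $\nu_0=\hat p/S$ and $t=\log S$.

*Case $a=0$.* The sum $S$ is at most the number of types, $\binom{m+k-1}m$. So $\log S\le m\log(k/m)+O(m)$, and the right side is asymptotic to $t^*$.

*Case $a=\infty$.* The $\hat p$-mass of the sequences with counts $(n_i)$ is $\prod_i\mathrm{Poi}_{n_i}(n_i)/\mathrm{Poi}_m(m)$. Also $\mathrm{Poi}_j(j)\le\binom{2j}j4^{-j}$, which is the coefficient of $z^j$ in $(1-z)^{-1/2}$. Summing over the counts gives
$$S\le e\sqrt m\,\frac{\Gamma(m+k/2)}{m!\,\Gamma(k/2)}.$$
Hence $\log S\le\frac{k-1}2\log(m/k)+O(k)$, and the right side is asymptotic to $t^*$.

*Case $0<a<\infty$.* Define $\nu_0$ by three successive uniform choices: a partition of the integer $m$ into at most $k$ parts, a count vector with those parts, and a sequence with those counts. There are at most $e^{3\sqrt m}$ partitions.

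For any pmf $r$ on the nonnegative integers, $\prod_ir(n_i)$ is the same for all rearrangements of $(n_i)$. It is therefore at most the reciprocal of their number. So $\nu_0$ gives the count vector $(n_i)$ probability at least $e^{-3\sqrt m}\prod_ir(n_i)$.

Given $P$, take $\lambda_i=mP(i)$ and $r=\frac1k\sum_i\mathrm{Poi}_{\lambda_i}$. A sequence $x$ with counts $N_i$ then satisfies
$$\log\frac{P^m(x)}{\nu_0(x)}\le O(\sqrt m)+\Sigma,\qquad \Sigma=\sum_i\log\frac{\mathrm{Poi}_{\lambda_i}(N_i)}{r(N_i)}.$$

Suppose first that the $N_i$ are independent Poisson variables with means $\lambda_i$. Then $\mathbb E\Sigma=kI(\Lambda;N)\le kC(m/k)$, where $\Lambda=\lambda_i$ for a uniformly random $i$.

Every pmf $u$ with mean $\bar u$ satisfies $\sum_ju(j)\log^2u(j)=O(1+\bar u)$. Indeed, if $u(j)\ge(j+2)^{-4}$ then $\log^2u(j)=O(j+1)$, and otherwise $u(j)\log^2u(j)=O((j+2)^{-2})$. Applying this bound to $r$ and to each $\mathrm{Poi}_{\lambda_i}$ gives $\mathrm{Var}\,\Sigma=O(k+m)$, uniformly in $P$.

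Under $P^m$, the counts are these Poisson variables conditioned on having sum $m$. That event has probability at least $1/(e\sqrt m)$. Chebyshev's inequality now gives
$$P^m\{\Sigma>kC(m/k)+k^{7/8}\}=O\big(\sqrt m\,(k+m)\,k^{-7/4}\big)=o(1).$$
So part (a) holds with $t=kC(m/k)+o(k)$. ∎

### B. Proof of converse part

*Case $a=0$.* Let $\omega=\lceil\log(k/m)\rceil$. Under $\Pi$, let $P$ be uniform on a uniformly random subset of $[k]$ of size $\omega m$. Let $\psi_P$ indicate that all entries of $x$ lie in this subset and that $x$ has at least $(1-\omega^{-1/2})m$ distinct entries.

The expected number of entries repeating an earlier one is at most $m/\omega$. So we may take $\eta=\omega^{-1/2}$. Moreover,
$$\int\psi_P(x)\,d\Pi\le(\omega m/k)^{(1-\omega^{-1/2})m}.$$
This gives $t\sim m\log(k/m)\sim t^*$.

*Case $a=\infty$.* Let $\Pi$ be uniform on the simplex, and put $\omega=\log(m/k)$ and $r=\omega\sqrt{k/m}$. Take $\psi_P(x)=\mathbf 1\{\|t_x-P\|_1\le r\}$.

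Since $\mathbb E\|t_X-P\|_1\le\sqrt{k/m}$, we may take $\eta=1/\omega$. In the first $k-1$ coordinates, an $\ell_1$-ball of radius $r$ has $(2r)^{k-1}$ times the volume of the simplex. This gives $t=(k-1)\log\frac1{2r}\sim t^*$.

*Case $0<a<\infty$.* Fix $0<a'<a$ and $r<C(a')$, and set $m'=a'(k-1)$. Take a code of length $k-1$ and rate $r$ from fact 3, with coordinate sums at most $m'$. To a codeword $(\lambda_i)$ associate the distribution with $P(i)=\lambda_i/m'$ for $i<k$ and the remaining mass on $k$. Let $\Pi$ be uniform over the code.

Draw $M\sim\mathrm{Poi}_{m'}$. Among $M$ independent draws from $P$, the counts of the symbols $i<k$ are independent Poisson variables with means $\lambda_i$. Let $\psi_P(x)$ be the probability that $M\le m$ and that the decoder, applied to the counts of $x_1,\dots,x_M$, returns the codeword of $P$.

Since $\Pr(M>m)\to0$, we may take $\eta\to0$. Since $\sum_P\psi_P\le1$, we may take $t=r(k-1)$. Letting $r\uparrow C(a')$ and $a'\uparrow a$ completes the proof. ∎

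## Appendix D. Generalized Theorem for Continuous Space and Proof

### A. Statement of the generalized theorem

Let $\mathcal C$ be any family of pairs $(\varphi,c)$, where $D_\varphi$ is an $f$-divergence and $c\ge0$. Call $\mathbf Q$ *$\mathcal C$-private* if $D_\varphi(\mathbf Q(P)\|\mathbf Q(P'))\le c$ for all $P,P'$ and all $(\varphi,c)\in\mathcal C$.

The choice $\varphi(x)=(x-e^\epsilon)_+$, $c=\delta$ gives $(\epsilon,\delta)$-LDP. Families of such pairs give functional LDP [16]. The choice $\varphi(x)=x^a-1$ gives Rényi LDP of order $a>1$.

Let $\mathcal K_{\mathcal C}$ be the set of $q\in[0,\infty)^{m+1}$ with $\sum_jw_jq_j=1$ and
$$D_\varphi\big(q_j\pi_s(j,j')\,\big\|\,q_{j'}\pi_s(j,j')\big)\le c\quad\text{for all }s\text{ and all }(\varphi,c)\in\mathcal C.\tag{12}$$
Both arguments are distributions of the pair $(j,j')$. This set is compact and convex, and it contains $q\equiv1$. Write $\Phi_f(q)=\sum_jw_jq_jf(\ell_j/q_j)$.

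**Theorem D.1.** *Consider the class $\tilde{\mathcal P}_{c_1,c_2,\mu}$ with $\mu$ atomless.*

*(a) For every $q\in\mathcal K_{\mathcal C}$, the mechanism $\mathbf Q_q$ is $\mathcal C$-private, and $R_f(\mathbf Q_q)\le\Phi_f(q)$ for all $f$.*

*(b) For every $\mathcal C$-private $\mathbf Q$, there is a single $q\in\mathcal K_{\mathcal C}$ such that $R_f(\mathbf Q)\ge\Phi_f(q)$ for all $f$.*

### B. Proof of achievability part

Let $p=dP/d\mu$ and $\theta_P=(p-c_1)/(c_2-c_1)$. Then $0\le\theta_P\le1$ and $\int\theta_P\,d\mu=\alpha$. On $(\mathcal X\times[0,1])^m$, with base measure $(\mu\times\mathrm{Leb})^m$, define
$$J_P=\sum_{i=1}^m\mathbf 1\{u_i\le\theta_P(x_i)\}.$$
Under the base measure, $J_P$ has law $w$. For any $P,P'$, the pair $(J_P,J_{P'})$ has law $\pi_s$ for some admissible $s$.

The measure with density $\ell_{J_P}$ is a product measure whose $\mathcal X^m$-marginal is $P^m$, because $c_2\theta_P+c_1(1-\theta_P)=p$. The measure with density $q_{J_P}$ has marginal $\mathbf Q_q(P)$, because $x_i$ has conditional law $P^+$ when its indicator is $1$ and $P^-$ when it is $0$.

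On the enlarged space, the $f$-divergence between these two measures is $\Phi_f(q)$. The $\varphi$-divergence between the measures with densities $q_{J_P}$ and $q_{J_{P'}}$ is the left side of (12). Projecting to $\mathcal X^m$ and applying data processing proves (a). ∎

### C. Proof of converse part

Partition $\mathcal X$ into $N$ cells of $\mu$-measure $1/N$, and let $n=\lfloor\alpha N\rfloor$. For a set $A$ of $n$ cells, let $P_A$ have density $c_2$ on those cells and $(N-c_2n)/(N-n)$ elsewhere. The latter value lies in $[c_1,1]$, so $P_A$ belongs to the class.

Define a statistic $\mathsf J_A$ on $\mathcal X^m$ as follows. It equals a special symbol $*$ if two coordinates lie in the same cell. Otherwise it is the number of coordinates lying in cells of $A$.

Let $v_N$ be the law of $\mathsf J_A(X)$ when $A$ is uniformly random and $X\sim\mathbf Q(P_A)$. Choose a subsequence along which $v_N\to v$, and set
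$$q_j=v(j)/w_j+v(*).$$
Then $\sum_jw_jq_j=1$, and $q$ does not depend on $f$.

*Utility.* Under $P_A^m$, the symbol $*$ has probability at most $\binom m2c_2/N$. The law of $\mathsf J_A$ is the same for all $A$. It converges to the binomial law with parameters $m$ and $c_2\alpha$, whose pmf is $w_j\ell_j$.

Data processing, convexity and lower semicontinuity give $R_f(\mathbf Q)\ge D_f((w_j\ell_j)_j\,\|\,v)$. Now replace $*$ by a fresh draw from $w$. This leaves the first argument unchanged and turns $v$ into $(w_jq_j)_j$. Hence $R_f(\mathbf Q)\ge\Phi_f(q)$.

*Privacy.* Fix an admissible $s$. Choose integers $n'\in[(2n-N)_+,n]$ with $n'/N\to s$. Let $(A,A')$ be uniform among the pairs of $n$-sets with $|A\cap A'|=n'$. This pair is exchangeable and has uniform marginals.

Draw $X\sim\mathbf Q(P_A)$, and condition on $A$ and $X$ with $\mathsf J_A(X)=j$. The sets $A'\cap A$ and $A'\setminus A$ are independent uniform subsets of $A$ and of its complement, of sizes $n'$ and $n-n'$. The coordinates of $X$ lie in distinct cells. So $\mathsf J_{A'}(X)$ is a sum of two independent hypergeometric variables, and its law depends on $(A,X)$ only through $j$. This law converges to that of the independent sum
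$$\mathrm{Bin}\Big(j,\frac s\alpha\Big)+\mathrm{Bin}\Big(m-j,\frac{\alpha-s}{1-\alpha}\Big),$$
which is $\pi_s(j,\cdot)/w_j$.

Thus the law of $(\mathsf J_A(X),\mathsf J_{A'}(X))$ converges to the distribution with mass $v(j)\pi_s(j,j')/w_j$ at $(j,j')$ and mass $v(*)$ at $(*,*)$. If instead $X\sim\mathbf Q(P_{A'})$, exchangeability gives the limiting masses $v(j')\pi_s(j,j')/w_{j'}$ and $v(*)$.

For each fixed $(A,A')$, the same statistic is applied in both experiments. By privacy, data processing, convexity and lower semicontinuity, the $\varphi$-divergence between the two limits is at most $c$. Replacing $(*,*)$ by a fresh draw from $\pi_s$ gives (12). ∎

### D. Deduction of Theorem III.4 and Corollary III.5

For $(\epsilon,\delta)$-LDP, condition (12) is the inequality in (6). The lower semicontinuous function $\Phi_f$ attains its minimum on the compact set $\mathcal K$. This proves Theorem III.4.

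From now on, $\mathbb E$ applied to a vector indexed by $j$ means its average with weights $w$.

*Part (a) of the corollary.* The law $\pi_{\alpha^2}=w\otimes w$ has full support. So for $\delta=0$, condition (6) says that $\mathbb Eq=1$ and $b\le q_j\le be^\epsilon$ for all $j$, where $b=\min_jq_j>0$.

All $\ell_j$ are positive, so some $a>0$ satisfies $\mathbb E\,\mathrm{clip}(a\ell;b,be^\epsilon)=1$. Apply Lemma A.2 under the law $(w_j\ell_j)_j$, with $\rho=q/\ell$ and $G(r)=rf(1/r)$. It shows that $q^{(b/a)}$ is at least as good as $q$.

Next fix $t>0$ and put $\gamma=Z(t)$. Every $q\in\mathcal K$ satisfies
$$\mathbb E(\ell-\gamma q)_+\ge\max\big\{\mathbb E(\ell-\gamma be^\epsilon)_+,\ 1-\gamma+\mathbb E(\gamma b-\ell)_+\big\}.\tag{13}$$
The first term on the right is nonincreasing in $b$, and the second is nondecreasing. At $\gamma b=t$, both equal $\mathbb E(\ell-\gamma q^{(t)})_+$. So $q^{(t)}$ is optimal for
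$$f_\gamma(x)=(x-\gamma)_+-(1-\gamma)_+.$$

By continuity some $t$ has $Z(t)=1$, and $D_{f_1}$ is TV. For KL divergence, put $q^*=q^{(t)}$ for such a $t$. Every $q\in\mathcal K$ satisfies
$$\mathbb E\Big[\ell\log\frac{q^*}q\Big]\ge\mathbb E\Big[(q^*-\ell)\frac q{q^*}\Big]\ge\frac bt\Big(\mathbb E(t-\ell)_+-\mathbb E(\ell-te^\epsilon)_+\Big)=0.$$
So $q^*$ is optimal for KL divergence too.

*Part (b) of the corollary.* Put $v=\alpha q_1$. The loss is $D_f(\mathrm{Ber}(c_2\alpha)\|\mathrm{Ber}(v))$. It is nonincreasing for $v\le c_2\alpha$ and vanishes at $v=c_2\alpha$. The value $v=\alpha$ is feasible. For $v\ge\alpha$, condition (6) reads $\min(\alpha,1-\alpha)(q_1-e^\epsilon q_0)\le\delta$, which is equivalent to $v\le\beta$. ∎

## Appendix E. Proof of Proposition IV.1

(a) For $m=1$, the optimal $q$ found in the proof of Corollary III.5(b) does not depend on $f$. For $c_1=0$, every $\Phi_f$ is a nonincreasing function of $q_m$ alone, so maximizing $q_m$ is optimal for all $f$. If $c_2^m\le e^\epsilon c_1^m$, then $P\mapsto P^m$ is itself private.

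In the remaining case, $m\ge2$, $0<\ell_0<\ell_1<\ell_m$ and $\ell_m>e^\epsilon\ell_0$. Suppose a universally optimal mechanism exists. By Theorem D.1(b), a single $q\in\mathcal K$ minimizes every $\Phi_f$. Let $b=\min_jq_j$.

Take $t\in(\ell_0,\ell_me^{-\epsilon})$ and $\gamma=Z(t)$. If $\gamma b<t$, the first term on the right of (13) strictly exceeds the optimum. If $\gamma b>t$, the second does. Hence
$$\frac1b=\frac{Z(t)}t=\sum_jw_j\,\mathrm{clip}(\ell_j/t;1,e^\epsilon)$$
throughout this interval, and by continuity at its endpoints. Every summand is nonincreasing in $t$, so every summand must be constant. But the clipped value for $j=1$ is $\min(\ell_1/\ell_0,e^\epsilon)$ at the left endpoint and $\max(1,e^\epsilon\ell_1/\ell_m)$ at the right endpoint. The first is strictly larger, which is a contradiction.

(b) For $s\in(0,1)$, put $\gamma(s)=H(s)+s/\lambda$. The function $g$ associated with $f_\gamma$ is $-\min(1,\gamma r)$ plus a constant. With $\gamma=\gamma(s)$, every feasible pair satisfies
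$$\mathbb E\min(1,\gamma\rho(Y))\le\min\{\gamma(1-b),\ H(\gamma\lambda b)\}.$$
The right side is continuous on $[0,1]$. It attains its maximum $H(s)$ only at $b=b_s$, and the pair (11) achieves this value. So every minimizing sequence for $f_{\gamma(s)}$ has $b\to b_s$.

The function $H(s)/s=\mathbb E\min(1/s,e^Y)$ is strictly decreasing, so $b_s\ne b_{s'}$ whenever $s\ne s'$. Fix such $s,s'$, and put $f=f_{\gamma(s)}$ and $\tilde f=f_{\gamma(s')}$. No sequence of feasible pairs is minimizing for both. Therefore
$$\Psi_{f+\tilde f}(\lambda,0)>\Psi_f(\lambda,0)+\Psi_{\tilde f}(\lambda,0).$$
If one mechanism were optimal for both $f$ and $\tilde f$ for infinitely many $m$, then $R_{f+\tilde f}\le R_f+R_{\tilde f}$ and Theorem III.1 would give the opposite inequality. ∎
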